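# The exact price of adaptation in distance-regularized domain adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how well a regularization parameter can be chosen in unsupervised domain adaptation when one term of a target error bound is observable and the other is not. The balancing principle of Zellinger et al. competes with the best such bound up to a factor that grows with the coarseness of the parameter grid and with the ratio between the scales of the two terms. We remove both dependencies and determine the best possible factor over metric losses. It is $3$ for deterministic rules, the solution $2.50\ldots$ of an explicit equation for randomized selection, and
$$\frac{4}{3-\sqrt{1+2/e}}=2.377\ldots$$
for arbitrary rules. The last value is attained by a polynomial-time voting procedure that needs no target labels and no overlap between the domains. More generally, we characterize all pairs of coefficients that randomized rules can guarantee in front of the two terms.

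## 1 Introduction

In *unsupervised domain adaptation*, a classifier is trained on labeled source data and deployed on a target distribution from which only inputs have been seen. Many algorithms penalize a distance between the source and target representations. The weight of this penalty matters, and it cannot be validated on target labels.

Target error bounds [2, 3] offer a way around this obstacle. They consist of a *domain distance*, which can be computed, and *learning errors*, which cannot. Zellinger et al. [1] recognized the structure of Lepskii's principle [4] in these bounds and derived the Balancing Principle for Domain Adaptation (BPDA). Their main theorem compares the selected model with the best bound along the regularization path. The factor lost in this comparison always exceeds $6$ and can be arbitrarily large.

In this work, we determine how much must be lost. We reduce parameter choice to a zero-sum game whose payoffs are computable from unlabeled data, and we solve the worst case of this game exactly. One player's strategy gives an algorithm. The other player's strategy gives instances on which no algorithm does better. Randomization and aggregation each give a strict improvement.

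## 2 Summary of results

**Notation** Let $\mathcal X$ be an input space, $\mathcal Y$ a finite label space, and $L:\mathcal Y\times\mathcal Y\to[0,1]$ a metric, for example the 0-1 loss. The target distribution is $p_T$ and the unknown target labeling function is $l_T$. We write
$$\varepsilon_T(f,g):=\mathbb E_{x\sim p_T}L(f(x),g(x)),\qquad \varepsilon_T(f):=\varepsilon_T(f,l_T).$$
The corresponding average over independent target inputs $x'_1,\dots,x'_t$ is $\widehat\varepsilon_T(f,g)$.

A *randomized classifier* draws a classifier afresh for each test input. Its errors are averaged over this draw, which preserves the triangle inequality.

**Learning setup** Models $f_1,\dots,f_w$ have been trained with penalty weights $\alpha_1<\dots<\alpha_w$. We assume only that
$$\varepsilon_T(f_i)\le D_i+E_i,\qquad i=1,\dots,w,\tag{1}$$
where the domain distances $D_i\ge0$ are known and the learning errors $E_i\ge0$ are unknown. If Eq. (1) holds only with high probability, its failure probability is added to $\delta$ below. Following [1], we use the non-decreasing majorant of the learning errors:
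$$\overline E_i:=\max_{j\le i}E_j,\qquad \mathrm{OPT}:=\min_i\,(D_i+\overline E_i).$$

**Problem** Find the smallest $C$ for which a target error of $C\cdot\mathrm{OPT}$ can be guaranteed, up to sampling error. In *selection*, the output is one of the $f_i$ or a distribution over them. In *aggregation*, it may be any randomized classifier.

**Approach** From unlabeled data we compute approximate lower bounds $u_j$ on $\overline E_j$. For aggregation we also compute *centers* $h_j$, which are randomized weighted votes among $f_1,\dots,f_j$. The prices of returning $f_j$ and $h_j$, when the competitor is index $i$, are
$$F_{ji}:=D_j+2(D_i+u_j)\mathbb 1[i<j],\qquad H_{ji}:=u_j+2D_{\min\{i,j\}}.\tag{2}$$
Algorithm 1 finds a mixture that is cheap against all competitors at once.

---
**Algorithm 1:** Randomized balancing

**Input:** Models $f_i$, distances $D_i$, target inputs, a mode (selection or aggregation), and an admissible $a$ with its value $\kappa(a)$ (Definition 2).

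1. Replace each $D_i$ by $\min\{D_i,1\}$. Delete every $i$ such that $D_j\le D_i$ for some $j<i$, and renumber.
2. For selection, compute $u_j$ by Eq. (7). For aggregation, compute $u_j$ and $h_j$ by Eq. (8).
3. By linear programming, find weights $\lambda_j,\mu_j\ge0$ of total mass one, with $\mu=0$ for selection, such that
$$\sum_j(\lambda_jF_{ji}+\mu_jH_{ji})\le(2+a)D_i+\kappa(a)u_i\quad\text{for all }i.\tag{3}$$

**Return:** The classifier that uses $f_j$ with probability $\lambda_j$ and $h_j$ with probability $\mu_j$.

---

**Properties of Algorithm 1**

- It needs no continuity or monotonicity of the two terms, no bound $B$ on the learning errors, and no bound $q$ on the ratios $D_i/D_{i+1}$.
- Its constants are optimal over the class of metric losses (Table 1). So is its whole trade-off between the coefficients of $D_i$ and $\overline E_i$.
- The coefficient of the unobservable term can be reduced to $1+\epsilon$, with coefficient $3+2/\epsilon$ on the observable one.

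Table 1: Factors in the oracle inequality.

| Rule | Factor | Optimal among |
|---|---|---|
| BPDA [1] | $3q(1+B/D_1)\max\{D_1/B,1\}\ge6q$ | – |
| Minimizing $D_j+2u_j$ | $3$ | all deterministic rules |
| Algorithm 1, selection | $C_{\rm sel}=2.50\ldots$ | all selection rules |
| Algorithm 1, aggregation | $C_{\rm agg}=2.377\ldots$ | all rules |

**Related work** Guarantees for importance weighted validation [10, 11] and aggregation [12] rest on covariate shift and a bounded density ratio. Like [1], we assume neither.

Abstract versions of Lepskii's principle in metric spaces appear in [5, 6], and the oracle factor in [5] is $6q$. For real-valued estimators, Su et al. [7] obtain $6(1+q)$. Tucker and Lee [8] remove the condition on $q$ and improve the factor (to $3+\sqrt6$, a value we quote from memory). Our selection guarantees hold in every metric space, so they apply to these settings too. Our deterministic rule is a calibration of the Goldenshluger–Lepski method [9], and we claim no novelty for its form. The main contributions are the two constants below $3$, the trade-off curves, and the matching lower bounds. We know of no earlier versions of these.

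Several ingredients come from elsewhere. In density estimation, Bousquet et al. [13] beat selection by returning a point that satisfies estimated distance constraints, and [15] uses multiplicative weights for that problem. Aamand et al. [14] optimize a distribution over the candidates against every possible competitor and obtain the factor $3-2/w$. In our ordered problem, the gain from randomization persists as $w\to\infty$. Weighted votes derived from error constraints and unlabeled data are due to Balsubramani and Freund [16]. Solving games by exponential weights is due to Freund and Schapire [17]. The exponential density in our analysis resembles those of randomized online algorithms [18].

## 3 Preliminaries

**Sampling error bounds** For selection, let $\eta$ be any number such that, with probability at least $1-\delta$,
$$|\widehat\varepsilon_T(f_i,f_j)-\varepsilon_T(f_i,f_j)|\le\eta\quad\text{for all }i,j.\tag{4}$$
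This is the assumption made in [1]. Our rules do not need to know $\eta$. For aggregation, we take the $t$ target inputs to be held out from the construction of $f_i,D_i,E_i$, and we put
$$\zeta:=\sqrt{\frac{\ln(2w^2/\delta)}{2t}}.$$
For a held-out sample, Hoeffding's inequality gives Eq. (4) with $\eta=\zeta$.

**The guarantee of the BPDA** In [1], the two terms are continuous functions $D(\alpha)$ and $E(\alpha)\le B$, with $D$ non-increasing, $\alpha_1=0$ and $D_i\le qD_{i+1}$. The BPDA returns the largest $i$ such that $\widehat\varepsilon_T(f_i,f_j)\le D_j(2+2B/D_1)+\eta$ for all $j<i$. Let $\overline E(\alpha):=\sup_{\beta\le\alpha}E(\beta)$ and let $\alpha^*$ solve $D(\alpha^*)/D_1=\overline E(\alpha^*)/B$. The bound of [1, Theorem 1] can then be written as
$$3q\,\big(D(\alpha^*)+\overline E(\alpha^*)\big)+\eta.\tag{5}$$
Its proof places $\alpha^*$ in a grid interval $[\alpha_l,\alpha_{l+1}]$. This gives $\mathrm{OPT}\le D_l+\overline E_l\le qD(\alpha^*)+\overline E(\alpha^*)$, so the leading term of Eq. (5) is at least $3\,\mathrm{OPT}$.

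The BPDA itself can miss $\mathrm{OPT}$ by an unbounded factor. Take binary labels, $B=1$, $f_1=l_T$, $f_2=1-l_T$, $(D_1,D_2)=(\epsilon,\epsilon/q)$ and $(E_1,E_2)=(0,1)$. The threshold exceeds $2$, so the BPDA returns $f_2$. Its error is $1$, while $\mathrm{OPT}=\epsilon$.

**Two standard tools** We use the following facts [19, Theorem 2.2 and Lemma A.7].

(T1) Let $G_{n,i}\in[-1,1]$ be arbitrary gains of at most $w$ experts in rounds $n=1,\dots,t$. Let $\pi_n(i)\propto\exp(\gamma\sum_{n'<n}G_{n',i})$ with $\gamma=\sqrt{2\ln(w)/t}$. Then
$$\max_i\sum_nG_{n,i}\le\sum_n\sum_i\pi_n(i)G_{n,i}+\sqrt{2t\ln w}.$$

(T2) Let $Z_1,\dots,Z_t\in[0,1]$ be adapted to a filtration $(\mathcal F_n)$. Each of the two events $\pm\frac1t\sum_n(Z_n-\mathbb E[Z_n\mid\mathcal F_{n-1}])>\zeta$ has probability at most $e^{-2t\zeta^2}$.

## 4 Randomized balancing for domain adaptation

We proceed in two steps. Subsection 4.1 extracts information about the learning errors from unlabeled data. Subsection 4.2 turns this information into a classifier. The proofs of the numbered statements are in the supplementary material.

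### 4.1 Certifying the learning errors

**Ordering the distances** Step 1 of Algorithm 1 preserves Eq. (1). Every deleted index is preceded by a surviving one with no larger distance. Hence the step does not increase $\min_i(c_1D_i+c_2\overline E_i)$ for any $c_1,c_2\ge0$. For the upper bounds we may therefore assume $1\ge D_1\ge\dots\ge D_w$.

**Definition 1** (Certificate). *Numbers $0\le u_1\le\dots\le u_w$ form a certificate with tolerances $(\eta_1,\eta_2)$ if*
$$u_j\le\overline E_j+\eta_1\quad\text{and}\quad\varepsilon_T(f_i,f_j)\le D_i+D_j+2u_j+\eta_2\qquad\text{for all }i\le j.\tag{6}$$
*Randomized classifiers $h_1,\dots,h_w$ are centers for the certificate if $\varepsilon_T(h_j,f_i)\le D_i+u_j+\eta_2/2$ for all $i\le j$.*

**Pairwise comparisons** Any disagreement of two models beyond the sum of their distances must come from learning errors. For selection we use
$$u_j:=\tfrac12\max_{i,i'\le j}\big(\widehat\varepsilon_T(f_i,f_{i'})-D_i-D_{i'}\big)_+.\tag{7}$$

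**Weighted votes** For aggregation we make one pass through the sample for each $j$. The experts are $i=1,\dots,j$, with the weights $\pi^j_n$ of (T1). Set
$$\begin{aligned}h_{j,n}(x)&\in\arg\min_{y\in\mathcal Y}\sum_{i\le j}\pi^j_n(i)L(y,f_i(x)),&G^j_{n,i}&:=L\big(h_{j,n}(x'_n),f_i(x'_n)\big)-D_i,\\ v_j&:=\max_{i\le j}\frac1t\sum_{n=1}^tG^j_{n,i},&u_j&:=\max\{0,v_1,\dots,v_j\}.\end{aligned}\tag{8}$$
Ties are broken by a fixed order on $\mathcal Y$. The center $h_j$ uses $h_{j,n}$ with $n$ uniform on $\{1,\dots,t\}$. For the 0-1 loss, $h_{j,n}$ is a weighted plurality vote.

**Lemma 1.** *Each of the following holds with probability at least $1-\delta$.*

*(a) Eq. (7) gives a certificate with tolerances $(\eta/2,\eta)$.*

*(b) Eq. (8) gives a certificate with tolerances $(3\zeta,2\zeta)$, together with centers.*

### 4.2 Balancing against all competitors

**Definition 2** (Trade-off curve). *For $r\in[0,1]$, let*
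$$k(r):=\begin{cases}1&\text{for selection,}\\ \min\{1,2-2r\}&\text{for aggregation,}\end{cases}\qquad m(r):=k(r)+2r-1.$$
*For $a>0$, let $Q(r):=a\exp\big(\int_0^r2/k\big)$. We call $a$ admissible if $Q(b)=a+2$ for some $b\in(0,1]$. In that case $p:=Q/k=Q'/2$ is a probability density on $[0,b]$, and we define*
$$\kappa(a):=\sup_{0\le\sigma<b}\ \frac1{1-\sigma}\int_\sigma^b m(r)p(r)\,dr.\tag{9}$$

We write $\kappa_{\rm sel}$ and $\kappa_{\rm agg}$ to distinguish the modes. For selection, the admissible values are $a\ge2/(e^2-1)$. For aggregation, every $a>0$ is admissible. The central step is that the linear program in Algorithm 1 is always feasible.

**Lemma 2.** *In either mode, Eq. (3) has a solution for every admissible $a$, all $D_1\ge\dots\ge D_w\ge0$ and all $0\le u_1\le\dots\le u_w$.*

**Lemma 3.** *Both curves are non-increasing and satisfy $\kappa(a)\le2/(a-1)$ for $a>1$. Moreover,*
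$$\kappa_{\rm sel}(a)=\sup_{0\le\sigma<b}\frac{(a+2)(b-\frac12)-a(\sigma-\frac12)e^{2\sigma}}{1-\sigma},\qquad b=\tfrac12\ln\Big(1+\frac2a\Big),$$
$$\kappa_{\rm agg}(a)=\frac{(a+2)^2}{4ea}\qquad\text{for }0<a\le\frac2{2e-1}.$$
*In each mode, the equation $\kappa(a)=1+a$ has a unique solution. The corresponding values of $2+a$ are*
$$C_{\rm sel}\in(2.50,2.51),\qquad C_{\rm agg}=\frac4{3-\sqrt{1+2/e}}.$$

**Generalization guarantee** These lemmas give our main upper bound.

**Theorem 1.** *Assume Eq. (1). Each of the following holds with probability at least $1-\delta$.*

*(a) If $\hat\jmath$ minimizes $D_j+2u_j$, with $u_j$ from Eq. (7), then $\varepsilon_T(f_{\hat\jmath})\le3\,\mathrm{OPT}+2\eta$.*

*(b) For admissible $a$, the output $\hat f$ of Algorithm 1 satisfies*
$$\varepsilon_T(\hat f)\le\min_i\Big[(2+a)D_i+(1+\kappa(a))\overline E_i\Big]+\begin{cases}(1+\kappa(a)/2)\,\eta&\text{for selection,}\\(2+3\kappa(a))\,\zeta&\text{for aggregation.}\end{cases}$$

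*In particular, for $a=C_{\rm sel}-2$ and $a=C_{\rm agg}-2$, the two modes guarantee respectively*
$$\varepsilon_T(\hat f)\le C_{\rm sel}\,\mathrm{OPT}+2\eta\qquad\text{and}\qquad\varepsilon_T(\hat f)\le C_{\rm agg}\,\mathrm{OPT}+7\zeta.$$

The sampling term $2\eta$ is nominally twice that of Eq. (5). However, the proof in [1] reads its empirical acceptance test as a statement about true cross-errors, and accounting for that step gives $2\eta$ there as well.

The selection statements use only symmetry and the triangle inequality of $\varepsilon_T$. With the truncation at $1$ omitted, they hold in every metric space. In a normed space, convexity shows that the deterministic average $\sum_j\lambda_jf_j$ also has the factor $C_{\rm sel}$.

## 5 Worst-case evaluations

### 5.1 Setup

An *instance* consists of a finite metric label space, $p_T$, $l_T$, and $f_i,D_i,E_i$ satisfying Eq. (1), for any $w$. A *rule* is given everything except $l_T$ and the $E_i$. In particular, it knows $p_T$ exactly. A rule *attains* $(c_1,c_2)\in[0,\infty)^2$ if its expected error is at most $\min_i(c_1D_i+c_2\overline E_i)$ on every instance. A *deterministic* rule uses no randomness and returns an ordinary classifier, not necessarily one of the $f_i$.

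Each lower bound in Theorem 2 comes from finite families of instances with identical observable data. It therefore also applies to sample-based guarantees whose remainder vanishes as $t\to\infty$. Source labels do not help, since the source can be given a disjoint support and the same labels throughout the family.

### 5.2 Results

**Theorem 2.**

*(a) In either mode, some rule attains $(c_1,c_2)$ if and only if $c_1-2$ is admissible and*
$$c_2\ge1+\kappa(c_1-2).$$
*Hence $C_{\rm sel}$ is the smallest factor achievable by selection, and $C_{\rm agg}$ is the smallest factor achievable by any rule. For every fixed $q>1$, this remains true on instances with $D_{i+1}\le D_i\le qD_{i+1}$ and $E_1\le\dots\le E_w\le1$.*

*(b) No deterministic rule attains $(C,C)$ with $C<3$.*

The instances in Theorem 2 use specially constructed metrics. For the 0-1 loss we obtain the following.

**Proposition 1.** *For binary classification with the 0-1 loss, no deterministic selection rule has a factor below $3$, and no rule has a factor below $(9+4\sqrt2)/7=2.093\ldots$.*

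## 6 Conclusion and future work

A target error bound with one unobservable term can be minimized up to an absolute factor, whatever the grid and the scales of the two terms. Over metric losses, the best factor is $4/(3-\sqrt{1+2/e})$, and reaching it requires both randomization and aggregation.

We have not determined the optimal randomized factor for the 0-1 loss alone, which lies between $2.093\ldots$ and $2.377\ldots$. Our lower bounds concern the information in Eq. (1), so further knowledge about how the models were trained might allow better guarantees. We have not evaluated Algorithm 1 empirically.

## References

[1] W. Zellinger, N. Shepeleva, M.-C. Dinu, H. Eghbal-zadeh, D. H. Nguyen, B. Nessler, S. V. Pereverzyev, B. A. Moser. The balancing principle for parameter choice in distance-regularized domain adaptation. NeurIPS, 2021.

[2] S. Ben-David, J. Blitzer, K. Crammer, A. Kulesza, F. Pereira, J. W. Vaughan. A theory of learning from different domains. Machine Learning 79, 2010.

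[3] Y. Zhang, T. Liu, M. Long, M. I. Jordan. Bridging theory and algorithm for domain adaptation. ICML, 2019.

[4] O. V. Lepskii. On a problem of adaptive estimation in Gaussian white noise. Theory Probab. Appl. 35, 1990.

[5] P. Mathé. The Lepskii principle revisited. Inverse Problems 22, 2006.

[6] F. Bauer, A. Munk. Optimal regularization for ill-posed problems in metric spaces. J. Inverse Ill-Posed Probl. 15, 2007.

[7] Y. Su, P. Srinath, A. Krishnamurthy. Adaptive estimator selection for off-policy evaluation. ICML, 2020.

[8] G. Tucker, J. Lee. Improved estimator selection for off-policy evaluation. ICML Workshop on Reinforcement Learning Theory, 2021.

[9] A. Goldenshluger, O. Lepski. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. Ann. Statist. 39, 2011.

[10] M. Sugiyama, M. Krauledat, K.-R. Müller. Covariate shift adaptation by importance weighted cross validation. JMLR 8, 2007.

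[11] K. You, X. Wang, M. Long, M. I. Jordan. Towards accurate model selection in deep unsupervised domain adaptation. ICML, 2019.

[12] M.-C. Dinu et al. Addressing parameter choice issues in unsupervised domain adaptation by aggregation. ICLR, 2023.

[13] O. Bousquet, D. Kane, S. Moran. The optimal approximation factor in density estimation. COLT, 2019.

[14] A. Aamand, M. Aliakbarpour, J. Y. Chen, S. Silwal. How fast can you find a good hypothesis? arXiv:2509.03734, 2025.

[15] S. Kale, A. Shaeiri, K. Talwar. Statistically optimal and near linear time hypothesis selection. arXiv:2611.30003, 2026.

[16] A. Balsubramani, Y. Freund. Optimally combining classifiers using unlabeled data. COLT, 2015.

[17] Y. Freund, R. E. Schapire. Adaptive game playing using multiplicative weights. Games Econom. Behav. 29, 1999.

[18] A. Karlin, M. Manasse, L. McGeoch, S. Owicki. Competitive randomized algorithms for nonuniform problems. Algorithmica 11, 1994.

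[19] N. Cesa-Bianchi, G. Lugosi. Prediction, Learning, and Games. Cambridge University Press, 2006.

# Supplementary material

## A Certificates from unlabeled data

*Proof of Lemma 1.* In both constructions, $u_j$ is non-negative and non-decreasing in $j$.

(a) Suppose that Eq. (4) holds. For $i,i'\le j$, the triangle inequality and Eq. (1) give
$$\widehat\varepsilon_T(f_i,f_{i'})\le D_i+D_{i'}+2\overline E_j+\eta.$$
Thus $u_j\le\overline E_j+\eta/2$. By Eq. (7), for $i\le j$,
$$\varepsilon_T(f_i,f_j)\le\widehat\varepsilon_T(f_i,f_j)+\eta\le D_i+D_j+2u_j+\eta.$$

(b) Both $\pi^j_n$ and $h_{j,n}$ are determined by $x'_1,\dots,x'_{n-1}$. Consider the $[0,1]$-valued variables
$$Z^j_n:=\sum_{i\le j}\pi^j_n(i)L\big(l_T(x'_n),f_i(x'_n)\big),\qquad Z^{j,i}_n:=L\big(h_{j,n}(x'_n),f_i(x'_n)\big)\quad(i\le j).$$
By Eq. (1), the conditional mean of $Z^j_n$ is at most $\sum_i\pi^j_n(i)D_i+\overline E_j$. The conditional mean of $Z^{j,i}_n$ is $\varepsilon_T(h_{j,n},f_i)$. There are $w+w(w+1)/2\le2w^2$ such sequences. By (T2), with probability at least $1-\delta$ and for all $i\le j$,
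$$\frac1t\sum_n\Big(Z^j_n-\sum_{i'\le j}\pi^j_n(i')D_{i'}\Big)\le\overline E_j+\zeta,\qquad\varepsilon_T(h_j,f_i)\le\frac1t\sum_nZ^{j,i}_n+\zeta.\tag{10}$$
The second inequality gives $\varepsilon_T(h_j,f_i)\le D_i+u_j+\zeta$, which is the center property with $\eta_2=2\zeta$. The triangle inequality through $h_j$ then gives the second part of Eq. (6).

The label $l_T(x'_n)$ is a candidate in the minimization that defines $h_{j,n}(x'_n)$. Therefore
$$\sum_i\pi^j_n(i)G^j_{n,i}\le Z^j_n-\sum_i\pi^j_n(i)D_i.$$
Together with (T1) and Eq. (10), this yields $v_j\le\overline E_j+\zeta+\sqrt{2\ln(w)/t}\le\overline E_j+3\zeta$. Since $\overline E_j$ is non-negative and non-decreasing, $u_j\le\overline E_j+3\zeta$. $\square$

## B The balancing game

A *profile* is a pair of bounded non-negative functions $(\tau,\upsilon)$ on $[0,1)$, with $\tau$ non-increasing and $\upsilon$ non-decreasing. For a profile, put
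$$T(r):=\int_0^r\tau,\qquad W(r):=k(r)\tau(r)+2T(r)+m(r)\upsilon(r).$$
Since $kp=Q$ and $2p=Q'$, we have $(k\tau+2T)p=(QT)'$ almost everywhere on $[0,b]$. Hence
$$\int_0^bWp=(a+2)T(b)+\int_0^bm\upsilon p.\tag{11}$$
Both the upper and the lower bound rest on this identity.

*Proof of Lemma 2.* The available rows are $(F_{ji})_i$ for selection, and additionally $(H_{ji})_i$ for aggregation. For a probability vector $\nu$ on $\{1,\dots,w\}$, let $V(\nu)$ be the smallest $\nu$-average of an available row. By the minimax theorem for finite games, it suffices to show
$$V(\nu)\le\sum_i\nu_i\big((2+a)D_i+\kappa(a)u_i\big)\quad\text{for every }\nu.\tag{12}$$
Let $S_j:=\sum_{i\le j}\nu_i$, and define a profile by $(\tau,\upsilon)=(D_j,u_j)$ on $[S_{j-1},S_j)$. For $r$ in this interval,
$$\sum_i\nu_iF_{ji}=D_j+2T(S_{j-1})+2S_{j-1}u_j\le\tau(r)+2T(r)+2r\,\upsilon(r),$$
$$\sum_i\nu_iH_{ji}=2(1-S_{j-1})D_j+2T(S_{j-1})+u_j=2(1-r)\tau(r)+2T(r)+\upsilon(r).$$
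The first right-hand side equals $W(r)$ for selection, and for aggregation when $r\le1/2$. The second equals $W(r)$ for aggregation when $r\ge1/2$. So $V(\nu)\le W(r)$ for all $r\in[0,1)$.

The step function $\upsilon$ is a non-negative combination of indicators $\mathbb 1_{[\sigma,1)}$. Eq. (9) therefore gives $\int_0^bm\upsilon p\le\kappa(a)\int_0^1\upsilon$. Integrating $V(\nu)\le W$ against $p$ and using Eq. (11), we obtain
$$V(\nu)\le(a+2)\int_0^1\tau+\kappa(a)\int_0^1\upsilon,$$
which is Eq. (12). $\square$

*Proof of Lemma 3.* The distribution function of $p$ is $\min\{1,(Q-a)/2\}$, which is pointwise non-decreasing in $a$. For each $\sigma\in[0,1)$, the function $m\mathbb 1_{[\sigma,1]}$ is non-decreasing, so its mean under $p$ is non-increasing in $a$. Thus $\kappa$ is non-increasing, and $\kappa(a)=1+a$ has at most one solution.

Since $Q(r)\ge a(1+2r)$, we have $b\le1/a$. As $m(r)\le2r$, this gives $\kappa(a)\le2b/(1-b)\le2/(a-1)$ for $a>1$.

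*Selection.* Here $p(r)=ae^{2r}$ and $m(r)=2r$, and integration gives the stated formula. It is continuous in $a$ on $[0.5,0.51]$, where $b<1$. Taking $\sigma=1/2$ shows
$$\kappa_{\rm sel}(0.5)\ge2.5(\ln5-1)>1.52.$$
For $a=0.51$ we have $(a+2)(b-\frac12)<0.746$ and $1.38<ae<1.39$. With $z=\sigma-\frac12$, the numerator in the formula minus $1.51(1-\sigma)$ is at most
$$-0.009+z\,(1.51-ae\cdot e^{2z}).$$
The last term is non-positive for $z\le0$. For $z>0$ it is at most $z(0.13-2.76z)<0.002$. Thus $\kappa_{\rm sel}(0.51)<1.51$, and the solution lies in $(0.5,0.51)$.

*Aggregation.* Here $Q(r)=ae^{2r}$ for $r\le1/2$ and $Q(r)=ae/(2-2r)$ for $r\ge1/2$. The condition $a\le2/(2e-1)$ means that $z_0:=ae/(a+2)\le1/2$, and then $b=1-z_0/2$. For $\sigma=1-z\in[1/2,b)$,
$$\frac1{1-\sigma}\int_\sigma^bmp=\frac{Q(b)-Q(\sigma)}{2z}=\frac{a+2}{2z}-\frac{ae}{4z^2}.$$
This expression is maximal at $z=z_0$, with value $K:=(a+2)^2/(4ea)$. On $[0,1/2]$ we have $mp\le ae=4z_0^2K\le K$. Hence $\int_\sigma^bmp\le K(1-\sigma)$ also for $\sigma<1/2$, and $\kappa_{\rm agg}(a)=K$.

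With $C=2+a$, the equation $K=1+a$ reads $C^2=4e(C-1)(C-2)$. It has the root $C=4/(3-\sqrt{1+2/e})$. For this root, $a=0.377\ldots$ lies below $2/(2e-1)=0.450\ldots$, as required. $\square$

## C Generalization guarantee

*Proof of Theorem 1.* Work on the event of Lemma 1, with tolerances $(\eta_1,\eta_2)$, and fix any $i$. For $j\le i$, Eq. (1) gives $\varepsilon_T(f_j)\le D_j+\overline E_i$. For $j>i$, Eq. (6) gives
$$\varepsilon_T(f_j)\le\varepsilon_T(f_j,f_i)+\varepsilon_T(f_i)\le D_j+2D_i+2u_j+\overline E_i+\eta_2.$$
For a center $h_j$, let $i':=\min\{i,j\}$. Then
$$\varepsilon_T(h_j)\le\varepsilon_T(h_j,f_{i'})+\varepsilon_T(f_{i'})\le2D_{i'}+u_j+\overline E_i+\eta_2/2.$$
Thus, for all $j$,
$$\varepsilon_T(f_j)\le F_{ji}+\overline E_i+\eta_2,\qquad\varepsilon_T(h_j)\le H_{ji}+\overline E_i+\eta_2.\tag{13}$$

(a) By the choice of $\hat\jmath$,
$$F_{\hat\jmath i}\le D_{\hat\jmath}+2u_{\hat\jmath}+2D_i\le3D_i+2u_i\le3D_i+2\overline E_i+\eta.$$
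Insert this into Eq. (13) and minimize over $i$.

(b) By Lemma 2, the weights in Eq. (3) exist. Averaging Eq. (13) with these weights and using $u_i\le\overline E_i+\eta_1$ gives
$$\varepsilon_T(\hat f)\le(2+a)D_i+(1+\kappa(a))\overline E_i+\kappa(a)\eta_1+\eta_2.$$
Insert the tolerances from Lemma 1 and minimize over $i$. The last two bounds follow from Lemma 3, since $\kappa(a)<1.51$ and $\kappa(a)<1.38$ at the respective solutions. $\square$

## D Lower bounds for metric losses

We first show that the triangle inequalities behind Eq. (13) can all be tight in one label space.

**Lemma 4.** *Let $D_1\ge\dots\ge D_w\ge0$ and $0\le u_1\le\dots\le u_w$, with $D_i+u_i>0$ for all $i$, and let $N\ge1$. There is a metric $L$ on the labels $y_j$ and $z_{i,n}$, where $i,j\le w$ and $n\le N$, such that*
$$\begin{aligned}L(y_j,z_{i,n})&\le D_j+u_i&&\text{for }j\le i,\\L(y_j,z_{i,n})&\ge F_{ji}+u_i&&\text{for all }j,\\L(z_{j,n'},z_{i,n})&\ge H_{ji}+u_i&&\text{for }(j,n')\ne(i,n).\end{aligned}$$

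*Proof.* For $j\le i$ and every $n$, join $y_j$ to $z_{i,n}$ by an edge of length $D_j+u_i>0$. This graph is connected. Let $L$ be its shortest-path metric. The first inequality is immediate.

Fix $(i,n)$ and define
$$\psi(z_{i,n}):=0,\qquad\psi(y_j):=F_{ji}+u_i,\qquad\psi(z_{j,n'}):=H_{ji}+u_i\quad\text{for }(j,n')\ne(i,n).$$
The other two inequalities follow if $\psi$ changes along each edge by at most the length of that edge. On the edges at $z_{i,n}$, the change equals the length. Any other edge joins $y_j$ to $z_{j',n'}$ with $j\le j'$ and has length $D_j+u_{j'}$.

- If $j\le i$, then $H_{j'i}-F_{ji}=u_{j'}+2D_{\min\{i,j'\}}-D_j$. This lies in $[-D_j,D_j+u_{j'}]$, because $j\le\min\{i,j'\}$.
- If $j>i$, then $F_{ji}-H_{j'i}=D_j+2u_j-u_{j'}$. This lies in $[-u_{j'},D_j+u_{j'}]$, because $u_j\le u_{j'}$. $\square$

**The hard instances** Fix any $p_T$ and take the constant models $f_j\equiv y_j$. Let $M$ be an upper bound on $L$, $D_1$ and $u_w$. In *instance $(i,n)$*, set $l_T\equiv z_{i,n}$, with $E_j=u_i$ for $j\le i$ and $E_j=M$ for $j>i$. Then Eq. (1) holds, $E_j$ is non-decreasing in $j$, and $\overline E_i=u_i$.

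Dividing $L,D_j,E_j$ by $M$ puts them in $[0,1]$. All inequalities below are unaffected by this common scaling, so we suppress it. A rule receives the same input in all $wN$ instances.

**Lemma 5.** *If a rule of the given mode attains $(c_1,c_2)$, then every profile with $W\ge1$ on $[0,1)$ satisfies*
$$c_1\int_0^1\tau+(c_2-1)\int_0^1\upsilon\ge1.\tag{14}$$
*It suffices that the rule attains $(c_1,c_2)$ on the restricted instances of Theorem 2(a).*

*Proof.* Extend $\tau$ by $\tau(0)$ to negative arguments, and replace it by $r\mapsto\epsilon+\epsilon^{-1}\int_{r-\epsilon}^r\tau$. This function is non-increasing and dominates $\tau$, so $W\ge1$ is preserved. Its integral tends to $\int_0^1\tau$ as $\epsilon\to0$. We may therefore assume that $\tau$ is Lipschitz and bounded away from zero.

Put $r_j:=(j-1)/w$, $D_j:=\tau(r_j)$ and $u_j:=\upsilon(r_j)$. For large $w$, we have $D_j\le qD_{j+1}$ for all $j<w$. Since $\frac1w\sum_{i<j}D_i\ge T(r_j)$,
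$$\frac1w\sum_iF_{ji}\ge\tau(r_j)+2T(r_j)+2r_j\upsilon(r_j),$$
$$\frac1w\sum_iH_{ji}\ge2(1-r_j)\tau(r_j)+2T(r_j)+\upsilon(r_j).$$
For selection, the first right-hand side is $W(r_j)$. The first exceeds the second by $(2r_j-1)(\tau(r_j)+\upsilon(r_j))$, so for aggregation their minimum is $W(r_j)$. Every available row thus has average at least $1$.

Draw the instance $(i,n)$ uniformly. By Lemma 4, every label that the rule may predict has mean loss at least
$$1+\frac1w\sum_iu_i-\frac{2(D_1+u_w)}N.$$
The last term covers the event that a predicted label $z_{j,n'}$ equals $z_{i,n}$. The predicted label is independent of $(i,n)$, so the same lower bound holds for the mean error of the rule. By assumption, this mean error is at most $\frac1w\sum_i(c_1D_i+c_2u_i)$. Letting $N\to\infty$ and then $w\to\infty$ gives Eq. (14). $\square$

*Proof of Theorem 2(a).*

*Sufficiency.* With $p_T$ known, certificates with zero tolerances are available. For selection, use true cross-errors in Eq. (7). For aggregation, let $h_j$ minimize $\max_{i\le j}(\varepsilon_T(h,f_i)-D_i)$ over randomized classifiers $h$. This is a finite linear program in the label distributions on the cells where $(f_1,\dots,f_w)$ is constant. Its value $v_j$ is at most $\overline E_j$, because $h=l_T$ is feasible. Put $u_j=\max\{0,v_1,\dots,v_j\}$. The proof of Theorem 1 now applies with $\eta_1=\eta_2=0$.

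*Necessity when $a:=c_1-2$ is admissible.* Let $\rho(r):=e^{-2r}$ for selection and $\rho(r):=e^{-2\min\{r,1/2\}}$ for aggregation. In both modes $(k\rho)'=-2\rho$ almost everywhere, so
$$k(r)\rho(r)+2\int_0^r\rho=1.\tag{15}$$
Fix $\sigma\in[0,b)$ and set
$$\theta:=\frac{\rho(\sigma)}{\rho(b)}-1\ge0,\qquad u_0:=\frac{k(\sigma)\rho(\sigma)}{k(\sigma)\theta+m(\sigma)}>0.$$
The denominator is positive, since $m(\sigma)>0$ if $\sigma>0$, and $\theta>0$ if $\sigma=0$. Define
$$(\tau(r),\upsilon(r)):=\begin{cases}(\rho(r),\,0)&0\le r<\sigma,\\ \big(u_0(\rho(r)/\rho(b)-1),\,u_0\big)&\sigma\le r<b,\\(0,\,u_0)&b\le r<1.\end{cases}$$
This is a profile, because $\tau(\sigma)=u_0\theta\le\rho(\sigma)$. We now evaluate $W$.

- On $[0,\sigma)$, Eq. (15) gives $W=1$.
- At $\sigma$, the choice of $u_0$ gives $k\tau+m\upsilon=k\rho$. Hence $W(\sigma)=1$.
- On $[\sigma,b)$, we have $W=u_0k\rho/\rho(b)+2T+u_0(2r-1)$. Its derivative is $-2u_0\rho/\rho(b)+2\tau+2u_0=0$.
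- If $b<1$, then $W$ is continuous at $b$. On $[b,1)$ it equals $2T(b)+mu_0$, which is non-decreasing.

So $W\ge1$ everywhere and $W=1$ on $[0,b)$. Eq. (11) becomes
$$1=c_1\int_0^1\tau+u_0\int_\sigma^bmp.$$
Subtracting this from Eq. (14) yields $(c_2-1)u_0(1-\sigma)\ge u_0\int_\sigma^bmp$. Taking the supremum over $\sigma$ gives $c_2\ge1+\kappa(a)$.

*Necessity of admissibility.* For selection, the profile $(\rho,0)$ has $W=1$. Eq. (14) then gives $c_1\ge2/(1-e^{-2})=2+2/(e^2-1)$. For aggregation, suppose $c_1\le2$. Then $(2+a,c_2)$ is attained for every $a>0$, so $c_2\ge1+\kappa_{\rm agg}(a)$. By Lemma 3, the right-hand side tends to infinity as $a\to0$, a contradiction.

Finally, $\kappa$ is non-increasing, so $(C,C)$ is attainable exactly when $C\ge C_{\rm sel}$ or $C\ge C_{\rm agg}$, respectively. $\square$

*Proof of Theorem 2(b).* Use the hard instances with $p_T$ a point mass, $N=1$, $w\ge3$, and
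$$(D_j,u_j)=\Big(2-\frac{j-1}{w-2},\,0\Big)\quad\text{for }j<w,\qquad(D_w,u_w)=(0,1).$$
A deterministic rule predicts one fixed label. In instance $(i,1)$ we have $\mathrm{OPT}\le D_i+u_i$. Lemma 4 gives the following.

| Predicted label | Choice of $i$ | Error at least | $D_i+u_i$ |
|---|---|---|---|
| $y_1$ | $w$ | $3$ | $1$ |
| $y_j$, $1<j<w$ | $j-1$ | $3D_{j-1}-\frac1{w-2}$ | $D_{j-1}\ge1$ |
| $y_w$ | $w-1$ | $4$ | $1$ |
| $z_{j,1}$, $j<w$ | $w$ | $2D_j+1\ge3$ | $1$ |
| $z_{w,1}$ | $w-1$ | $3$ | $1$ |

Hence $C\ge3-1/(w-2)$ for every $w\ge3$. $\square$

## E Lower bounds for the 0-1 loss

*Proof of Proposition 1.* Let $p_T$ be uniform on $[0,1]$, and take $w=2$, $f_1\equiv0$, $D_1=1/3$ and $D_2=0$. In *instance A*, let $l_T=\mathbb 1_{[2/3,1]}$ and $(E_1,E_2)=(0,1)$. For any $f_2$, Eq. (1) holds and $\mathrm{OPT}=1/3$.

*Deterministic selection.* Take $f_2=\mathbb 1_{[0,2/3)}$. Its error in instance A is $1=3\,\mathrm{OPT}$. In a second instance, let $l_T=\mathbb 1_{[0,1/2)}$ and $E_1=E_2=1/6$. Then Eq. (1) holds, $\mathrm{OPT}=1/6$, and $f_1$ has error $1/2=3\,\mathrm{OPT}$. The rule makes the same choice in both instances.

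*Arbitrary rules.* Take $f_2=\mathbb 1_I$ with $I=[0,\sqrt2/3)$, and put $\beta:=(\sqrt2-1)/6$. With probability $\sqrt2-1$, use instance A. Otherwise, view $I$ as a circle, draw an arc $J$ of length $\beta$ uniformly, and set $l_T=\mathbb 1_{I\setminus J}$ and $E_1=E_2=\beta$. In this case the two models have errors $1/3+\beta$ and $\beta$, so Eq. (1) holds and $\mathrm{OPT}=\beta$.

Each point of $I$ has label $1$ with probability $(2-\sqrt2)(\sqrt2+1)/(2\sqrt2)=1/2$. Each point of $[2/3,1]$ has label $1$ with probability $\sqrt2-1<1/2$. Every rule therefore has mean error at least
$$\frac{\sqrt2}6+\frac{\sqrt2-1}3=\frac{3\sqrt2-2}6.$$
The mean of $\mathrm{OPT}$ is $(\sqrt2-1)/3+(2-\sqrt2)\beta=(5\sqrt2-6)/6$. The ratio of these two numbers is $(9+4\sqrt2)/7$. $\square$
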